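\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Gaps in the exponents of nonrenormalizable learning curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayes learning curve decays as $1/n$ under the renormalizable condition, and Watanabe designed a model that violates this condition and has the rate $n^{-2/3}$. This leaves open which rates $n^{-\gamma}$ occur in standard learning machines. In this paper, we determine them for three-layer perceptrons and for normal mixtures. If the optimal density is unique and its weights do not touch the boundary of the parameter set, the possible exponents in both families are exactly $1$, $2/3$, and the rational numbers in $(1/2,3/5]$. Hence any failure of renormalizability costs at least $n^{-2/3}$ in the Gibbs generalization loss, and Watanabe's exponent is extremal and isolated. We also show that a second hidden layer closes both gaps: four-layer perceptrons attain every rational exponent in $(1/2,1]$.
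\end{abstract}

\section{Introduction}

A Bayes posterior is a Gibbs measure with a random Hamiltonian, and the decay rate of its learning curve plays the role of a critical exponent. Watanabe \cite{W10} proved that this exponent is $1$ whenever the variance of the Hamiltonian is controlled by its average. This renormalizable condition holds if the true distribution is realizable or regular, and it is a standing assumption of singular learning theory \cite{W18,W22}. He also gave a one-parameter curve of normal distributions for which the condition fails and the exponent is $2/3$.

Several results are known outside this condition. If finitely many different densities are optimal, the exponent $1/2$ appears \cite{NW}. A weaker inequality between variance and average, the Bernstein condition, gives upper bounds with exponents between $1/2$ and $1$ \cite{BaM,GM}. Sch\"otz \cite{Sch} showed that the projection of a sample mean onto a plane curve can converge at almost any prescribed rate, if the curve is designed for that rate. However, a user of a neural network or a mixture does not design the geometry of the model. Only the true distribution is arbitrary, and the results above do not say which exponents it can produce.

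In this paper, we answer this question. Put
\[
\Sigma=\{1\}\cup\{2/3\}\cup\bigl(\QQ\cap(1/2,3/5]\bigr).
\]
Theorem \ref{th:gap} is a lower bound: for three-layer perceptrons and normal mixtures of any size with an interior optimum, the exponent belongs to $\Sigma$. Thus there is no weakening of the renormalizable condition for these machines that admits new cases and retains a rate faster than $n^{-2/3}$. Theorem \ref{th:real} shows that every element of $\Sigma$ is attained, by one hidden unit or two components, under arbitrarily small misspecification. Theorem \ref{th:deep} shows that four-layer perceptrons attain all of $\QQ\cap(1/2,1]$, which is the largest set possible for analytic models with a unique optimal density.

\section{Bayes Learning Theory}

Let $X,X_1,\dots,X_n$ be independent with density $q$. Let $p(x|w)$ be a model whose parameter set $W\subset\RR^d$ is a compact convex polytope with nonempty interior. The prior $\varphi$ is positive and analytic on $W$. As in \cite{W10}, we assume throughout that all minimizers of $L(w)=-E_X[\log p(X|w)]$ give the same density $p_0$, and we write $L_0=\min L$. Define
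\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)},\qquad K_n(w)=\frac1n\sum_{i=1}^n f(X_i,w),
\]
\[
K(w)=E_X[f(X,w)]=L(w)-L_0,\qquad \sigma(w)=E_X[f(X,w)^2]^{1/2}.
\]
We assume that $f$ is continuous in $w$, and that $w\mapsto f(\cdot,w)$ is a nonzero $L^2(q)$-valued analytic map on a neighborhood of $W$.

Fix $0<\beta<\infty$, and let $\langle\;\rangle$ denote the average over the posterior, which is proportional to $e^{-\beta nK_n}\varphi$. The Gibbs generalization and training losses and the normalized free energy satisfy
\[
E[G_g]=L_0+E\langle K\rangle,\qquad E[G_t]=L_0+E\langle K_n\rangle,\qquad
F_n=-E\log\int e^{-\beta nK_n}\varphi\,dw .
\]
For $\beta=1$, $F_n$ is the sum of $E[B_g]-L_0$ over the sample sizes $0,\dots,n-1$, where $B_g=-E_X\log\langle p(X|w)\rangle$ is the Bayes generalization loss. The letters $c,C$ denote positive constants, and $A\asymp A'$ means $cA'\le A\le CA'$.

\vskip3mm\noindent{\bf Definition}.
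The problem is {\it renormalizable} if $K\ge c\,\sigma^2$ on $W$. This form of the condition is also called relatively finite variance \cite{W18}.
\vskip3mm

Let us introduce the learning machines. Fix $R>1$ and put $B=[-R,R]^N$. A {\it normal mixture} with $H$ units is
\[
p(x|w)=\sum_{j=1}^H a_j\,\mathcal N(x-b_j),\qquad a_j\ge0,\quad \sum_j a_j=1,\quad b_j\in B,
\]
where $\mathcal N$ is the standard normal density on $\RR^N$. Its true density is assumed to have compact support.

For a perceptron, a sample is a pair $(x,y)$. The input $x$ has a compactly supported density, common to the truth and the model. Given $x$, the output is normal with variance $1$. Its true mean is a bounded function $g(x)$, and its mean in the model is $y_w(x)$. A {\it three-layer perceptron} is
\[
y_w(x)=\sum_{j=1}^H a_j\tanh(b_j\cdot x),\qquad |a_j|\le R,\quad b_j\in B .
\]
Let $y_0$ be the optimal function and let $\|\;\|$ be the $L^2$ norm of the input distribution. With $\delta=y_w-y_0$, we have $E[f^2|x]=\delta^2\{1+(\delta/2+y_0-g)^2\}$. Hence
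\begin{equation}\label{eq:reg}
2K(w)=\|y_w-g\|^2-\|y_0-g\|^2,\qquad \sigma(w)\asymp\|y_w-y_0\| .
\end{equation}
The Kullback--Leibler distance is $D(p_0\|p_w)=\|\delta\|^2/2$, so for perceptrons our definition is equivalent to the original one in \cite{W10}. In all these models, $f$ is $L^s(q)$-valued analytic for every finite $s$.

\vskip3mm\noindent{\bf Definition}.
Let $H_0$ be the least number of units that represents $p_0$ when the bound $R$ is ignored. The optimum is {\it interior} if every representation with $H_0$ units satisfies the constraints involving $R$ strictly.

\section{Exponent of a Learning Curve}

In this section, we reduce the rate of a learning curve to a deterministic quantity. The two lemmas are tools. The first is the standard form of \cite{W09,W10}, applied to $\sigma^2$ in place of $K$. The upper bound in the second is the usual Bernstein rate \cite{BaM,GM}.

For small $t>0$, put $K_*(t)=\min\{K(w);\,\sigma(w)=t\}$. Then $0<K_*(t)\le t$. The graph of $K_*$ is subanalytic, so $K_*$ has a Puiseux expansion at $0$ \cite{BiM}. Therefore $K_*(t)\asymp t^\ell$ for a rational number $\ell\ge1$. By compactness, $\ell$ is the least number for which
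\begin{equation}\label{eq:ell}
K(w)\ge c\,\sigma(w)^\ell\qquad(w\in W).
\end{equation}

\vskip3mm\noindent{\bf Definition}.
The {\it learning exponent} is $\gamma=1$ if $\ell\le2$, and $\gamma=\ell/(2\ell-2)$ if $\ell>2$.
\vskip3mm

Thus $\gamma\in\QQ\cap(1/2,1]$, and $\ell=4,6$ correspond to $\gamma=2/3,\,3/5$. The case $\gamma=1$ is the renormalizable case. There $n(E[G_g]-L_0)$ converges to $\lambda/\beta+\nu>0$, where $\lambda$ is the log canonical threshold and $\nu$ is the singular fluctuation \cite{W10,W18}.

\begin{lemma}\label{lem:dir}
Let $\Phi$ be an analytic map from a neighborhood of a compact set $W\subset\RR^d$ to a real Hilbert space. There are finitely many power series $a^{(i)}(u)=\sum_\alpha a^{(i)}_\alpha u^\alpha$, with $\sum_\alpha\|a^{(i)}_\alpha\|<\infty$, such that every vector $\Phi(w)/\|\Phi(w)\|$ with $w\in W$ and $\Phi(w)\neq0$ equals $\pm a^{(i)}(u)$ for some $i$ and $u\in[-1,1]^d$. In particular, these unit vectors form a relatively compact set.
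\end{lemma}

\begin{proof}
We may work near one point of $W$ and assume $\Phi\not\equiv0$ there. Resolution of singularities \cite{Hi,At} gives a proper surjective analytic map $\pi$ such that, in local coordinates, $\|\Phi(\pi(u))\|^2=u^{2k}v(u)$ with $v>0$ analytic. The inner product of $\Phi(\pi(u))$ with any fixed vector is $O(|u^k|)$, so its Taylor series is divisible by $u^k$. Hence $\Phi(\pi(u))=u^k\sqrt{v(u)}\,a(u)$, where $a$ is analytic and $\|a\|=1$. By compactness and properness, finitely many small coordinate cubes suffice. Rescale each to $[-1,1]^d$.
\end{proof}

\begin{lemma}\label{lem:rate}
If the problem is not renormalizable, then, as $n\to\infty$,
\[
E[G_g]-L_0\asymp n^{-\gamma},\qquad L_0-E[G_t]\asymp n^{-\gamma},\qquad -F_n\asymp n^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:dir} to $f$. The $L^1$ norm has a positive minimum on a compact subset of the unit sphere of $L^2(q)$, so $E_X|f|\ge c\sigma$. Put
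\[
Z_n=\sum_{i,\alpha}\Bigl|\frac1{\sqrt n}\sum_{j=1}^n\bigl(a^{(i)}_\alpha(X_j)-E_X a^{(i)}_\alpha(X)\bigr)\Bigr| .
\]
Then $E[Z_n^2]\le C$. Almost surely, $|K_n-K|\le Z_n\sigma/\sqrt n$ on a countable dense subset of $W$, and hence on $W$. The conjugate exponent of $\ell$ is $2\gamma<2$, so eq.(\ref{eq:ell}) and Young's inequality give
\begin{equation}\label{eq:young}
K_n\ge K/2-CZ_n^{2\gamma}n^{-\gamma}.
\end{equation}

Next fix $w\in W$. Restrict the integral in $F_n$ to the $1/n$-neighborhood of $w$, whose prior mass is at least $cn^{-d}$, and apply Jensen's inequality. The average of $K_n$ over this neighborhood differs from $K_n(w)$ by $O(1/n)$ in $L^1$. Doing the same at an optimal parameter and taking the smaller bound, we obtain
\[
F_n\le\beta n\,E\min\{0,K_n(w)\}+C\log n .
\]
For independent and identically distributed centered $Y_i$, the Marcinkiewicz--Zygmund inequality gives $E|\sum Y_i|\ge cE(\sum Y_i^2)^{1/2}\ge c\sqrt n\,E|Y_1|$. Therefore
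\[
E\min\{0,K_n\}\le K-\tfrac12E|K_n-K|\le CK-c\,\sigma/\sqrt n .
\]
Choose $w$ attaining $K_*(t)$ at $t=\epsilon n^{-1/(2\ell-2)}$. The right side is at most $(C\epsilon^\ell-c\epsilon)n^{-\gamma}$. For a small fixed $\epsilon$, it follows that $F_n\le-cn^{1-\gamma}$ for large $n$.

The relative entropy of the posterior to the prior is nonnegative, so $\beta nE\langle K_n\rangle\le F_n$. Together with eq.(\ref{eq:young}),
\[
\tfrac12E\langle K\rangle-Cn^{-\gamma}\le E\langle K_n\rangle\le F_n/(\beta n)\le-cn^{-\gamma}.
\]
This proves everything except the lower bound for $E\langle K\rangle$. By H\"older's inequality and eq.(\ref{eq:ell}),
\[
cn^{-\gamma}\le E\langle K-K_n\rangle\le n^{-1/2}E[Z_n\langle\sigma\rangle]\le Cn^{-1/2}(E\langle K\rangle)^{1/\ell}.
\]
Since $(\gamma-1/2)\ell=\gamma$, the proof is complete.
\end{proof}

\section{Forbidden Exponents}

In this section, we show that the intervals $(3/5,2/3)$ and $(2/3,1)$ contain no exponent of a three-layer perceptron or a normal mixture.

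\begin{theorem}\label{th:gap}
Consider a three-layer perceptron or a normal mixture with an interior optimum. If $H_0<H$, the problem is renormalizable. In every case, $\gamma\in\Sigma$. In particular, a nonrenormalizable problem satisfies, for large $n$, either
\[
E[G_g]-L_0\asymp n^{-2/3}\qquad\mbox{or}\qquad E[G_g]-L_0\ge c\,n^{-3/5}.
\]
\end{theorem}

\begin{proof}
Firstly, let $H_0<H$. We use the first order condition for adding a unit, which is familiar from \cite{Li,Be}.

For a perceptron, $y_0+t\tanh(b\cdot x)$ belongs to the model for all $|t|\le R$ and $b\in B$. Hence $g-y_0$ is orthogonal to every unit, and therefore to $y_w-y_0$. By eq.(\ref{eq:reg}), $2K=\|y_w-y_0\|^2\asymp\sigma^2$.

For a mixture, $(1-t)p_0+t\mathcal N(\cdot-b)$ belongs to the model for $0\le t\le1$. Differentiating the loss at $t=0$ gives $E_X[\mathcal N(X-b)/p_0(X)]\le1$. Averaging over the units of $w$ gives $E_X[e^{-f}]\le1$. Since $f$ is bounded on the support of $q$,
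\[
K\ge E_X[f+e^{-f}-1]\ge c\,\sigma^2 .
\]

Secondly, let $H_0=H$, and let $w_0$ be an optimal parameter. It is an interior point of $W$, and all $a_j$ are nonzero. We check that the derivative of $w\mapsto f(\cdot,w)$ at $w_0$ is injective. A linear relation that holds $q$-almost everywhere holds identically, by analyticity in $x$.

For a mixture, the $b_j$ are distinct, and injectivity follows from the linear independence of the functions $e^{b_j\cdot x}$ and $x_ie^{b_j\cdot x}$. For a perceptron, we have $b_j\ne0$ and $b_i\neq\pm b_j$, and the claim is a form of Fukumizu's theorem \cite{Fu}. Indeed, suppose
\[
\sum_j\{\alpha_j\tanh(b_j\cdot x)+(v_j\cdot x)\tanh'(b_j\cdot x)\}=0 .
\]
Restrict this to $x=s\theta$, where the numbers $|b_j\cdot\theta|$ are distinct and nonzero. The complex pole nearest to $s=0$ belongs to a single index $j$. Its double and simple parts give $v_j\cdot\theta=0$ and $\alpha_j=0$. By induction, and by varying $\theta$, all coefficients vanish.

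Consequently $\sigma(w)\asymp|w-w_0|$ near $w_0$. The optimal parameters are therefore finite in number, and $\ell$ is the largest of their local exponents. Here the local exponent is the least $\ell$ such that $K(w)\ge c|w-w_0|^\ell$ near $w_0$.

Lastly, the splitting lemma gives analytic coordinates at $w_0$ in which
\[
K=|u|^2+\tilde K(v),\qquad 0\le \tilde K(v)=O(|v|^3).
\]
If there is no variable $v$, the local exponent is $2$. Otherwise, nonnegativity forces the cubic part of $\tilde K$ to vanish and the quartic part to be nonnegative. If the quartic part is positive definite, the exponent is $4$. If not, it vanishes on a line. On that line, $\tilde K$ has an even order greater than $4$, so the exponent is at least $6$. Since $\ell$ is rational, $\gamma\in\Sigma$. The last assertion follows from Lemma \ref{lem:rate}.
\end{proof}

\section{Attainable Exponents}

In this section, we show that Theorem \ref{th:gap} cannot be improved.

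\begin{theorem}\label{th:real}
For each $\gamma\in\Sigma$, there is a dimension $N$ such that both the three-layer perceptron with $H=1$ and the normal mixture with $H=2$ have a true distribution with a unique optimal density, an interior optimum, and learning exponent $\gamma$. This distribution can be taken arbitrarily close in total variation to a realizable one.
\end{theorem}

\subsection{Prescribed Singularity}

\begin{lemma}\label{lem:poly}
For each $\ell\in\{2,4\}\cup(\QQ\cap[6,\infty))$, there is a polynomial $P\ge0$ on some $\RR^N$ with an isolated zero at the origin of local exponent $\ell$.
\end{lemma}

\begin{proof}
For $\ell=2,4$, take $P(v)=v^\ell$. Otherwise write $\ell/2=s+j/N$ with integers $s\ge3$, $N\ge2$ and $0\le j<N$. Use the variables $v=(v_0,\dots,v_{N-1})$, abbreviate $v_N=v_0^2$, and put
\[
P(v)=\sum_{0\le i<i'<N}(v_iv_{i'+1}-v_{i+1}v_{i'})^2+(v_0^{s-1}v_j)^2 .
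\]
On the curve $v_i=z^{N+i}$, the sum vanishes and $P\sim|v|^\ell$.

It remains to exclude $P=o(|v|^\ell)$ along a sequence of nonzero $v\to0$. Along such a sequence, each minor in the sum is $o(|v|^3)$. Any limit $\bar v$ of $v/|v|$ then satisfies $\bar v_{i}^2=\bar v_{i-1}\bar v_{i+1}$ for $1\le i<N$, with $\bar v_N=0$. So $\bar v_{N-1}=\dots=\bar v_1=0$, that is, $|v_0|\sim|v|$. Put $z_i=v_i/v_0$. The minors with first index $0$ give $z_{i+1}=z_1z_i+o(v_0)$, hence $z_i=z_1^i+o(v_0)$. Since $z_N=v_0$, we get $|z_j|\sim|v_0|^{j/N}$. The last square in $P$ is then asymptotic to $|v|^\ell$, a contradiction.
\end{proof}

Fix $\ell$ corresponding to $\gamma$, such a polynomial $P$, an integer $M>\ell$, and a point $b^*\ne0$ in the interior of $B$. Using a cutoff function, choose a smooth function $r_0$ supported in a small ball around $b^*$ such that
\[
r_0(b)=1-P(b-b^*)\ \mbox{ near }b^*,\qquad 0\le r_0(b)<1\ \mbox{ for }b\ne b^* .
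\]
In both models, we arrange that the normalized correlation between the truth and the unit with weight $b$ imitates $r_0$. We use the elementary fact that a dense linear subspace of a Banach space is also dense in every closed affine subspace of finite codimension. Thus an approximation in $C^M(B)$ can be made to match finitely many derivatives exactly.

\subsection{Three-Layer Perceptron}

Take any compactly supported input density, and write $(\;,\;)$ for its inner product. Put $S_b(x)=\tanh(b\cdot x)$, so that $\|S_b\|\asymp|b|$ on $B$. For a polynomial $g$, define
\begin{equation}\label{eq:r}
\Psi_g(b)=(g,S_b),\qquad r_g(b)=\Psi_g(b)/\|S_b\|\quad(b\ne0),\qquad r_g(0)=0 .
\end{equation}

The functions $\Psi_g$ are dense in the odd subspace of $C^M(B)$. To see this, let a continuous linear functional $\mathcal T$ annihilate all of them. Applying $\mathcal T$ to $\tanh(b\cdot x)$ in the variable $b$ gives an analytic function of $x$. This function is orthogonal to every polynomial, hence identically zero. All odd Taylor coefficients of $\tanh$ are nonzero, so $\mathcal T$ annihilates $(b\cdot x)^{2i+1}$ for all $x$ and $i$. It therefore annihilates all odd polynomials, which are dense in the odd subspace.

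Choose $g$ so that $\Psi_g$ is close to $\|S_b\|(r_0(b)-r_0(-b))$ and has the same derivatives of order less than $M$ at $b^*$. Both functions vanish at $0$. Hence, for any prescribed $\eta>0$, we can achieve
\[
|r_g(b)-r_0(b)+r_0(-b)|\le\eta\min\{1,|b-b^*|^M,|b+b^*|^M\}.
\]
Since $M>\ell$, a small $\eta$ gives $|r_g|<1$ except at $\pm b^*$, and
\begin{equation}\label{eq:prof}
r_g(b^*)=1,\qquad 1-r_g(b)^2\asymp P(b-b^*)\ \mbox{ near }b^* .
\end{equation}

Let the true mean be $\kappa g$, where $0<\kappa<R\|S_{b^*}\|$ is arbitrarily small. Completing the square,
\[
2K(a,b)=\bigl(a\|S_b\|-\kappa r_g(b)\bigr)^2+\kappa^2\bigl(1-r_g(b)^2\bigr).
\]
The two zeros are interior points and represent the same function. Near the zero with $b=b^*$, the analytic coordinates $u=a\|S_b\|-\kappa r_g(b)$ and $v=b-b^*$ give $K\asymp u^2+P(v)$. Its local exponent is $\ell$. Since $\sigma\asymp|w-w_0|$ there by the proof of Theorem \ref{th:gap}, this proves Theorem \ref{th:real} for perceptrons.

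\subsection{Normal Mixture}

Here the loss is quadratic only in a limit, so a correction is needed to keep the singularity exact. Norms and inner products now refer to the standard normal distribution $\mu$. Put
\[
S_b(x)=e^{b\cdot x-|b|^2/2}-1-b\cdot x .
\]
Then $S_b$ is orthogonal to affine functions, $(S_b,S_{b'})=e^{b\cdot b'}-1-b\cdot b'\ge0$, and $\|S_b\|\asymp|b|^2$. Define $\Psi_g$ and $r_g$ by eq.(\ref{eq:r}).

Let $\mathcal G$ be the span of the Hermite polynomials of degree at least $3$. By their generating function, $\Psi_g$ ranges over all polynomials that are $O(|b|^3)$ as $g$ ranges over $\mathcal G$. Approximate $\|S_b\|r_0(b)$ in $C^M(B)$ by a polynomial, matching the derivatives of order less than $M$ at $0$ and $b^*$. As above, we obtain $g\in\mathcal G$ such that $r_g$ is continuous on $B$, $|r_g|<1$ except at $b^*$, and eq.(\ref{eq:prof}) holds.

By the jet of a function we mean its Taylor polynomial of degree $M-1$ at $b^*$. Choose $g_1,\dots,g_I\in\mathcal G$ so that the jets of the $r_{g_i}$ form a basis of the space of jets, and put $g_\zeta=g+\sum_i\zeta_ig_i$. For small $\epsilon>0$ and bounded $\zeta$, define the true density by
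\[
q(x)\propto(1+\epsilon g_\zeta(x))\,\mathcal N(x)\ \mbox{ on }\ A_\epsilon=\{|x|\le(\log(1/\epsilon))^{2/3}\},
\]
and $q=0$ elsewhere. It is positive on $A_\epsilon$ and tends to $\mathcal N$ in total variation.

Write the model as $(1-a)\mathcal N(x-b')+a\mathcal N(x-b)=(1+u(x))\mathcal N(x)$, where $a\le1/2$ after relabeling. Then
\[
u=\bar b\cdot x+(1-a)S_{b'}+aS_b,\qquad \bar b=(1-a)b'+ab .
\]
Up to an additive constant and a positive factor, the log loss is
\[
\Lambda=-\epsilon^{-2}\int_{A_\epsilon}(1+\epsilon g_\zeta)\log(1+u)\,d\mu .
\]
We have $\int u\,d\mu=0$, and $\mu(A_\epsilon^c)$ decays faster than every power of $\epsilon$. Hence, uniformly in the parameters,
\begin{equation}\label{eq:Lam}
\Lambda=\epsilon^{-2}\int_{A_\epsilon}(1+\epsilon g_\zeta)\{u-\log(1+u)\}\,d\mu-\epsilon^{-1}(g_\zeta,u)+o(1).
\end{equation}

Firstly, we fix the local singularity. Put $a=\epsilon\alpha$ and $b'=\epsilon v$, and let $\alpha^*=1/\|S_{b^*}\|$ and $v^*=-\alpha^*b^*$. For bounded complex $(\alpha,v,b,\zeta)$, we have $|u|\le\epsilon^{1-o(1)}$ and $|g_\zeta|\le\epsilon^{-o(1)}$ on $A_\epsilon$, and $u/\epsilon\to(v+\alpha b)\cdot x+\alpha S_b$ in $L^2(\mu)$. Expanding the logarithm in eq.(\ref{eq:Lam}) shows that $\Lambda$ converges uniformly on a complex neighborhood of $(\alpha^*,v^*,b^*,0)$, and hence with all derivatives. At real points, the limit is
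\[
\tfrac12|v+\alpha b|^2+\tfrac12\bigl(\alpha\|S_b\|-r_{g_\zeta}(b)\bigr)^2-\tfrac12r_{g_\zeta}(b)^2 .
\]
Thus, for small $\epsilon$ and $\zeta$, the function $\Lambda$ is uniformly convex in $(\alpha,v)$ on a fixed product neighborhood $\mathcal U$ of $(\alpha^*,v^*,b^*)$. By the implicit function theorem, it has an analytic minimizer $(\hat\alpha(b),\hat v(b))$ in these variables. The minimum value $\Lambda^*_{\epsilon,\zeta}(b)$ converges to $-r_{g_\zeta}(b)^2/2$ with all derivatives in $(b,\zeta)$.

The map from $\zeta$ to the jet of $-r_{g_\zeta}^2/2$ has an invertible derivative at $0$, because $r_g(b^*)=1$. Local invertibility is stable under $C^1$ perturbation. Hence there is $\zeta=\zeta(\epsilon)\to0$ for which $\Lambda^*_{\epsilon,\zeta}$ has exactly the jet of $-r_g^2/2$. We fix this choice. The Taylor remainder is $O(|b-b^*|^M)$ uniformly in $\epsilon$. By eq.(\ref{eq:prof}), after shrinking $\mathcal U$ independently of $\epsilon$,
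\begin{equation}\label{eq:loc}
\Lambda+\tfrac12\asymp|\alpha-\hat\alpha(b)|^2+|v-\hat v(b)|^2+P(b-b^*)\quad\mbox{on }\mathcal U .
\end{equation}

Secondly, we show that this minimum is global. Take any sequence $\epsilon\to0$ and any parameters with $\Lambda\le-1/2$. Then $u\ne0$. Since $\epsilon^2\Lambda$ converges to $D(\mathcal N\|p_w)$ uniformly on $W$, compactness gives $\|u\|\to0$. By Lemma \ref{lem:dir}, along a subsequence $u/\|u\|$ converges to a unit vector, both in $L^2(\mu)$ and almost everywhere. The integrand in eq.(\ref{eq:Lam}) is nonnegative, so Fatou's lemma gives
\begin{equation}\label{eq:fatou}
-\tfrac12\ge(\tfrac12-o(1))\,t^2-t\chi+o(1),\qquad t=\frac{\|u\|}{\epsilon},\quad\chi=\frac{(g_\zeta,u)}{\|u\|}.
\end{equation}
Since $(S_b,S_{b'})\ge0$,
\begin{equation}\label{eq:norm}
\|u\|^2\ge|\bar b|^2+(1-a)^2\|S_{b'}\|^2+a^2\|S_b\|^2 .
\end{equation}
Thus $b'\to0$ and $r_g(b')\to0$, and
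\[
\chi=r_g(b)\,a\|S_b\|/\|u\|+o(1)\le1+o(1).
\]
Now eq.(\ref{eq:fatou}) forces $t\to1$ and $\chi\to1$. Hence $b\to b^*$ and $a\|S_b\|/\|u\|\to1$, and eq.(\ref{eq:norm}) gives $\bar b=o(\epsilon)$. In other words, $(\alpha,v,b)\to(\alpha^*,v^*,b^*)$.

Therefore, for small $\epsilon$, every parameter with $a\le 1/2$ and $\Lambda\le-1/2$ lies in $\mathcal U$. By eq.(\ref{eq:loc}), the optimal density is unique. It has two distinct means in the interior of $B$, both with positive weight, and its local exponent is $\ell$. This completes the proof of Theorem \ref{th:real}.

\section{Four-Layer Case}

In this section, we show that both gaps disappear when one layer is added. Let $x$ be uniform on the unit ball of $\RR^3$, and consider
\[
y_w(x)=\sum_{j=1}^Ha_j\tanh\bigl(b_j\tanh(v\cdot x)\bigr),\qquad w=(a,b,v)\in[-R,R]^{2H+3}.
\]

\begin{theorem}\label{th:deep}
For any integers $2\le k\le H$, there is a bounded true mean $g$ for which the unique optimal function is $y_0=\kappa\tanh(\tanh x_1)$, with $0<\kappa<R$, and
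\[
\ell=\frac{2(H+2)}k,\qquad\gamma=\frac{H+2}{2H+4-k}.
\]
Consequently, the learning exponents of these perceptrons are exactly the rational numbers in $(1/2,1]$.
\end{theorem}

For example, $H=3$ gives $\gamma=5/8$ and $\gamma=5/7$, one in each gap of $\Sigma$.

\subsection{Moments of Colliding Units}

We need to know how well $H$ units with bounded weights can isolate one moment. Comparison of moments is a standard method for overfitted mixtures \cite{HK}. The use of two consecutive elementary symmetric polynomials is an idea found in \cite{GY,Tao}.

\begin{lemma}\label{lem:mom}
Let $2\le k\le H$, and put $m_i=\sum_{j=1}^H\alpha_jt_j^i$ for real $\alpha_j,t_j$.

{\rm(i)} If all $\alpha_j,t_j$ range over a bounded set, then
\[
|m_k|\le C\eta^{k/(H+2)},\qquad\eta=\max\{|m_i|;\ 1\le i\le H+2,\ i\ne k\}.
\]

{\rm(ii)} There exist $\alpha_j,t_j$ with $m_0=1$, $m_k\ne0$, and $m_i=0$ for all other $i\le H+1$.
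\end{lemma}

\begin{proof}
(i) Put $J=H+1-k$ and order the points so that $|t_1|\ge\dots\ge|t_H|$. It suffices to prove
\begin{equation}\label{eq:tau}
|m_k|\le C(\tau^k+\eta\,\tau^{-J-1})\qquad(0<\tau\le1).
\end{equation}
Indeed, we take $\tau=\eta^{1/(H+2)}$ if $0<\eta\le1$, and let $\tau\to0$ if $\eta=0$. The case $\eta>1$ is trivial.

Suppose $|t_J|\le\tau$. The polynomial $Q(t)=t^k\prod_{|t_j|>\tau}(1-t/t_j)$ has degree at most $H$. Its coefficient of $t^k$ is $1$, and its other coefficients are $O(\tau^{1-J})$. Also $Q(t_j)=O(\tau^k)$ for every $j$. Expanding $\sum_j\alpha_jQ(t_j)$ in moments proves eq.(\ref{eq:tau}).

Suppose $|t_J|>\tau$, and let $e_i$ be the elementary symmetric polynomials of $t_1,\dots,t_H$. The polynomials $t\prod_j(t-t_j)$ and $t^2\prod_j(t-t_j)$ vanish at every $t_j$. Their coefficients of $t^k$ are $\pm e_J$ and $\pm e_{J+1}$. Hence
\[
(|e_J|+|e_{J+1}|)\,|m_k|\le C\eta ,
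\]
and eq.(\ref{eq:tau}) follows once we show $|e_J|+|e_{J+1}|\ge c|t_J|^{J+1}$.

By homogeneity and the boundedness of $t_J$, it is enough to show $|e_J|+|e_{J+1}|\ge c$ for all ordered real tuples with $|t_J|=1$, with no bound on the larger points. Suppose that both terms tend to zero along a sequence. Along a subsequence, the polynomials
\[
\prod_j\frac{1+t_jz}{\max\{1,|t_j|\}}
\]
converge factor by factor to a nonzero polynomial $Q$ with only real roots. The factors with $j\le J$ show that $\deg Q\ge J$. Those with $j\ge J$ show that $Q$ vanishes at $0$ to order at most $J-1$. However, $Q^{(J)}(0)=Q^{(J+1)}(0)=0$. By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a root of that polynomial. Applying this $J$ times, $Q$ vanishes at $0$ to order at least $J+2$, a contradiction.

(ii) The $(k-1)$th derivative of $t^{H-1}(t-1)$ has the simple root $(H-k+1)/H\in(0,1)$. Perturb the roots of $t^{H-1}(t-1)$ so that they are real and distinct, and translate the nearby simple root of the derivative to $0$. We obtain $Q(t)=\prod_j(t-t_j)=\sum_iQ_it^i$ with distinct real roots and with $Q_0\ne0$, $Q_{k-1}=0$, $Q_k\ne0$. Solve the Vandermonde system $m_i=\delta_{ik}$, $1\le i\le H$, for the $\alpha_j$. Then $\sum_j\alpha_jt_jQ(t_j)=0$ gives $m_{H+1}=0$, and $\sum_j\alpha_jQ(t_j)=0$ gives $m_0=-Q_k/Q_0\ne0$. Divide all $\alpha_j$ by $m_0$.
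\end{proof}

\subsection{Construction of the True Distribution}

Write $\tanh z=\sum_{n\ge0} c_nz^{2n+1}$, where every $c_n$ is nonzero, and put
\[
T(t,z)=\frac{\tanh(\sqrt{1+t}\,z)}{\sqrt{1+t}}=\sum_nc_n(1+t)^nz^{2n+1},\qquad
T_k(z)=\frac1{k!}\,\partial_t^kT(0,z).
\]
For $h$ analytic at $0$, define
\[
\mathcal M_i(h)=\sum_{n=0}^i\binom in(-1)^{i-n}\frac{h^{(2n+1)}(0)}{(2n+1)!\,c_n}.
\]
Then $\mathcal M_i(T(t,\cdot))=t^i$ and $\mathcal M_i(T_k)=\delta_{ik}$. For $h(z)=\sum_ja_j\tanh(b_jz)$, we have
\[
\mathcal M_i(h)=\sum_ja_jb_j(b_j^2-1)^i ,
\]
so Lemma \ref{lem:mom}(i) applies to these numbers.

Fix $\alpha_j,t_j$ as in Lemma \ref{lem:mom}(ii), and fix $\kappa>0$ with $\kappa\max_j\{1,|\alpha_j|\}<R$. For every unit vector $\theta$, the variable $s=\theta\cdot x$ has the density $\frac34(1-s^2)$ on $[-1,1]$. We use it for norms of functions of $s$. Put
\[
h_1=\kappa\tanh,\qquad h_2=\kappa_1T_k+\kappa_2\tanh,\qquad\psi_i(s)=h_i(\tanh s),
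\]
where $\kappa_1\ne0$ and $\kappa_2$ are chosen so that $\psi_1,\psi_2$ are orthogonal and have equal norms. They are odd, so $\psi_i(s)=sA_i(s^2)$ with $A_i$ analytic on $[0,1]$. The true mean is
\[
g(x)=x_1U_1(|x|^2)+x_2U_2(|x|^2),\qquad U_i(t)=-\frac d{dt}\{(1-t)A_i(t)\}.
\]
Given $\theta\cdot x=s$, the component of $x$ orthogonal to $\theta$ is uniform on a disk, so $|x|^2$ is uniform on $[s^2,1]$. It follows that
\[
E[g(x)\,|\,\theta\cdot x=s]=h_\theta(\tanh s),\qquad h_\theta=\theta_1h_1+\theta_2h_2 .
\]

For a parameter $w$, let $h(z)=\sum_ja_j\tanh(b_jz)$, and write $v=\rho\theta$ with $\rho\ge0$ and $|\theta|=1$. Changing the signs of $a$ and $v$ if necessary, we assume $\theta_1\ge0$. Put
\[
\mathcal E(s)=h(\tanh\rho s)-h_\theta(\tanh s).
\]
By orthogonal projection, $\|y_w-g\|^2=\|\mathcal E\|^2+\|g\|^2-(1-\theta_3^2)\|\psi_1\|^2$. Since $\mathcal E=0$ at $h=h_1$ and $v=\theta^*:=(1,0,0)$, we obtain the exact formula
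\begin{equation}\label{eq:K4}
2K(w)=\|\mathcal E\|^2+\theta_3^2\|\psi_1\|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{th:deep}}

Firstly, we show that the optimum is unique. If $K=0$, then $\theta_3=0$ and $h(\tanh\rho s)=h_\theta(\tanh s)\not\equiv0$. Both $h$ and $h_\theta$ are nonzero odd meromorphic functions on $\mathbb C$ that approach a constant exponentially fast as $z\to+\infty$. Hence neither is rational, that is, neither is meromorphic at $\infty$. The largest disks around $0$ on which the two sides are meromorphic therefore have radii $\pi/(2\rho)$ and $\pi/2$. Thus $\rho=1$ and $h=h_\theta$. Then $\mathcal M_i(h)=\kappa_1\theta_2\delta_{ik}$ for $i\ge1$, and Lemma \ref{lem:mom}(i) gives $\theta_2=0$. So $\theta=\theta^*$ and $y_w=y_0$.

Secondly, we bound $K$ from below. Let $\mathcal H$ be the real Hilbert space of square integrable holomorphic functions on $\{|\mathrm{Re}\,z|<2,\ |\mathrm{Im}\,z|<1/R\}$ that are real on the real axis. Convergence in $\mathcal H$ implies locally uniform convergence, so each $\mathcal M_i$ is continuous on $\mathcal H$. The map $(a,b,\theta)\mapsto\Delta=h-h_\theta\in\mathcal H$ is analytic. We claim that
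\begin{equation}\label{eq:Delta}
\|\Delta\|_{\mathcal H}\le C\|\mathcal E\|\quad\mbox{whenever $K$ is small.}
\end{equation}

If not, there is a sequence with $K\to0$ and $\|\mathcal E\|=o(\epsilon)$, where $\epsilon=\|\Delta\|_{\mathcal H}+|\rho-1|>0$. By the first step and compactness, $\rho\to1$ and $\theta\to\theta^*$. By Lemma \ref{lem:dir}, along a subsequence $\Delta/\epsilon\to\Delta_*$ in $\mathcal H$ and $(\rho-1)/\epsilon\to\rho_*$, with $\|\Delta_*\|_{\mathcal H}+|\rho_*|=1$. Divide the identity
\[
\mathcal E(s)=\Delta(\tanh\rho s)+h_\theta(\tanh\rho s)-h_\theta(\tanh s)
\]
by $\epsilon$ and pass to the limit. This gives $\Delta_*(\tanh s)+\rho_*s\psi_1'(s)=0$. By analytic continuation,
\[
\Delta_*(z)=-\rho_*\,h_1'(z)\,(1-z^2)\,\mathrm{artanh}\,z\qquad(-1<z<1).
\]
The left side is analytic at $z=1$. The derivative of the right side is unbounded there unless $\rho_*=0$. Hence $\rho_*=0$ and $\Delta_*=0$, a contradiction. This proves eq.(\ref{eq:Delta}).

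Let $K$ be small. By eqs.(\ref{eq:K4}) and (\ref{eq:Delta}),
\[
|\mathcal M_i(h)-\kappa_1\theta_2\delta_{ik}|\le C\sqrt K\qquad(1\le i\le H+2).
\]
Lemma \ref{lem:mom}(i) now gives $|\theta_2|\le CK^{k/(2H+4)}$. The function $h_\theta(\tanh(\theta\cdot x))$ is Lipschitz in $\theta$ and equals $y_0$ at $\theta^*$. Hence, by eqs.(\ref{eq:reg}) and (\ref{eq:K4}),
\[
\sigma\le C(\|\mathcal E\|+|\theta_2|+|\theta_3|)\le CK^{k/(2H+4)} .
\]
Therefore $\ell\le2(H+2)/k$.

Lastly, we give a curve on which this bound is attained. By Lemma \ref{lem:mom}(ii) and Taylor expansion, uniformly for $-1\le z\le1$,
\[
\kappa\sum_j\alpha_jT(\epsilon t_j,z)=\kappa\tanh z+\kappa m_k\epsilon^kT_k(z)+O(\epsilon^{H+2}).
\]
The first two terms equal $\xi_1h_1+\xi_2h_2$, where $\xi_2=\kappa m_k\epsilon^k/\kappa_1$ and $\xi_1\to1$. Put $\xi=(\xi_1,\xi_2,0)$ and choose
\[
v=\theta=\xi/|\xi|,\qquad b_j=\sqrt{1+\epsilon t_j},\qquad a_j=\kappa\alpha_j/(|\xi|b_j).
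\]
As $\epsilon\to+0$, this parameter converges to an interior point of $W$. We have $\mathcal E=O(\epsilon^{H+2})$, so $K=O(\epsilon^{2H+4})$. On the other hand, $|\theta_2|\asymp\epsilon^k$ and
\[
y_w(x)-y_0(x)=\theta_2\{\psi_2(x_1)+x_2\psi_1'(x_1)\}+o(\epsilon^k).
\]
The function in braces is nonzero, so $\sigma\asymp\epsilon^k$. Hence $\ell=2(H+2)/k$.

Every rational number greater than $1$ has the form $(H+2)/k$ with $2\le k\le H$, and $\gamma=1$ occurs for realizable distributions. This completes the proof of Theorem \ref{th:deep}.

\section{Discussion}

We comment on the role of redundancy, on related exponents in geometry, and on the scope of the results.

\subsection{Redundancy and Depth}

Redundant units are the usual source of singularities in learning machines. By Theorem \ref{th:gap}, they never destroy renormalizability in a three-layer perceptron or a normal mixture with an interior optimum. A failure occurs only where the parametrization is an immersion, and there the exponent is constrained by the Taylor expansion of $K$. The orders $4$ and $6$ that delimit the gaps are those of the critical and tricritical points of Landau theory.

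In the four-layer example, a rotation of the first layer has no cost as long as the next layer can follow it. The exponent measures how well the colliding units can follow. It therefore depends on the number of redundant units, although the optimal function uses only one.

\subsection{\L ojasiewicz Exponents}

The number $\ell$ is a \L ojasiewicz exponent, and arithmetic restrictions on such exponents are a classical subject \cite{GKP,Gw}. We claim no novelty for the last step of Theorem \ref{th:gap} or for Lemma \ref{lem:poly}, which are elementary statements of this kind. Our contribution is to determine which exponents can be produced by the true distribution alone, in given families of machines and at a global optimum.

Gwo\'zdziewicz \cite{Gw} proved that the exponent of an isolated zero in $d$ variables has the form $\ell=1+m+i/j$, with integers $0\le i<j\le m^{d-1}$. By the proof of Theorem \ref{th:gap}, the learning exponents of one fixed three-layer perceptron or mixture with an interior optimum can thus accumulate only at $1/2$. The size of the model in Theorem \ref{th:real} must therefore depend on $\gamma$.

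\subsection{Scope of the Results}

The assumption of an interior optimum cannot be removed from Theorem \ref{th:gap}. In Section 5.2, take $N=1$, $b^*=R$, $M=4$, and $r_0(b)=1-(R-b)^3$ near $R$. The same construction gives $K\asymp u^2+(R-b)^3$, and hence $\gamma=3/4$.

The true distributions constructed here are special, and we do not claim that they are typical. Lemma \ref{lem:rate} gives orders and not leading constants. For the Bayes generalization loss, it determines the order of the cumulative excess loss at $\beta=1$.

\section{Conclusion}

We determined the exponents of the learning curves in three families of learning machines. For three-layer perceptrons and normal mixtures with an interior optimum, they are $1$, $2/3$, and the rational numbers in $(1/2,3/5]$. Thus $n^{-2/3}$ is the fastest rate that survives a failure of the renormalizable condition. For four-layer perceptrons, every rational number in $(1/2,1]$ occurs. The set of exponents for each fixed input dimension and width remains to be determined.

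\end{document}
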